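# A Full Nesterov–Todd Step Interior-Point Algorithm for Symmetric Optimization with an Iteration Bound in Terms of Geodesic Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract** We add a predictor step to the full Nesterov–Todd step algorithm of Wang and Bai for optimization over a symmetric cone of rank $r$ and dimension $n$. We assume a strictly feasible, well-centered starting point and exact real arithmetic. To reduce the duality gap by a factor $4^\Lambda$, the new algorithm needs $O(\sqrt r\,\Lambda)$ iterations, like the original one. For every $\Gamma\ge2$, it also needs at most $\mathrm{GC}_\Gamma\cdot\mathrm{poly}(n,\Gamma)\log^3\Lambda$ iterations. Here $\mathrm{GC}_\Gamma$ is the least number of geodesic segments that follow the scaling points of the central path within a factor $\Gamma$. Neither strict complementarity nor nondegeneracy is assumed. On a family of second-order cone problems the new bound is polynomial, while every piecewise polynomial curve in a wide neighborhood has exponentially many pieces or exponential degree.

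## 1 Introduction

In symmetric optimization (SO), a linear function is minimized over those points of an affine space that lie in a symmetric cone. The main examples are linear optimization (LO), second-order cone optimization (SOCO), and semidefinite optimization (SDO). Primal–dual interior-point methods (IPMs) for this class go back to Nesterov and Todd [1, 2]. Faybusovich [3] and Schmieta and Alizadeh [4] developed them in Euclidean Jordan algebras. Wang and Bai [5] carried the search direction of Darvay [6] from LO to SO. They proved that, from a well-centered strictly feasible pair $(x^0,s^0)$, full Nesterov–Todd (NT) steps reach duality gap $\varepsilon$ in

$$O(\sqrt r\,\Lambda),\qquad \Lambda:=\log_4\frac{\langle x^0,s^0\rangle}{\varepsilon},$$

iterations, where $r$ is the rank of the cone.

Bounds of this form have been improved in several ways. Lee and Sidford [7] for LO, and Song and Zhang [8] for SDO, replaced $r$ by the number of equality constraints, up to logarithms. The factor $\Lambda$ remains in their bounds. Potra and Sheng [9] and Kojima, Shida, and Shindoh [10] studied local superlinear convergence for SDO under strict complementarity. Mohammad-Nezhad, Sampourmahani, and Terlaky [11] obtained a local $O(\log\log(1/\varepsilon))$ bound without it. They assume a regularity condition and use a polynomial predictor whose order is at least the ramification index of the central path. This index can be exponential in $r$.

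For LO there are also global bounds that depend on the shape of the central path, beginning with Vavasis and Ye [12]. Recently, Allamigeon et al. [13] gave an IPM that needs at most $O(n^{1.5}\log n)$ times the *straight-line complexity* in iterations; see also Dadush et al. [14]. This complexity is the least number of segments of a polygon that traverses a wide neighborhood of the path. For non-polyhedral cones it can be of order $\Lambda$ already in dimension four, because the path may involve fractional powers of the barrier parameter.

Our aim is to replace straight lines by the geodesics of the cone, along which eigenvalues vary as arbitrary real powers of the barrier parameter. Let $n$ be the dimension of the cone and $\mathrm{GC}_\Gamma$ the *geodesic complexity* of Definition 3.1. Under the assumptions of [5], and in exact real arithmetic, we obtain the iteration bound

$$O\Big(\min\Big\{\sqrt r\,\Lambda,\ \inf_{\Gamma\ge2}\mathrm{GC}_\Gamma\,(2n\Gamma)^{\kappa}\log^3\Lambda\Big\}\Big),\tag{1}$$

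where $\kappa$ is an absolute constant. The cost of one geodesic segment does not depend on the exponents along it, on the gaps between them, or on a ramification index. Geodesic complexity is at most $r+3$ times straight-line complexity, for a matching $\Gamma$, and it can be exponentially smaller. We are not aware of an earlier iteration bound in terms of this quantity. The worst-case dependence on $r$ is not improved.

Geodesics were used in the theory of IPMs by Nesterov and Todd [15] and by Permenter [16]. We write the NT system in the form used in [16]. Our centering procedure adapts the infeasible full-step methods of Roos [17] and Gu et al. [18]. The new ingredient is the predictor step and its analysis.

Section 2 collects the facts on symmetric cones and their geodesics that we need. Section 3 describes the central path, the search directions, the predictor, and the algorithm. In Sect. 4 we prove (1) and compare it with straight-line and higher-order path following. Section 5 contains closing remarks.

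## 2 Euclidean Jordan Algebras, Symmetric Cones, and Their Geodesics

Let $V$ be a Euclidean Jordan algebra with dimension $n$, rank $r$, identity $e$, and cone of squares $K$; see Faraut and Korányi [19]. We use the inner product $\langle x,s\rangle=\operatorname{tr}(x\circ s)$ and its norm $\|x\|$. For linear maps, $\|\cdot\|$ is the operator norm, and the subscript $F$ marks the Frobenius norm and inner product. We write $x\preceq s$ if $s-x\in K$. As usual, $L(x)s=x\circ s$ and $P(x)=2L(x)^2-L(x^2)$. Functions of $x$ are defined through its spectral decomposition.

Let $\mathcal G$ be the identity component of the group of linear automorphisms of $K$. We call its elements *scalings*.

**Lemma 2.1** (Chaps. II–IV in [19]) *Let $g\in\mathcal G$, $x\in\operatorname{int}K$, and $z\in V$.*

1. *The maps $g^T$, $P(x)^{1/2}=P(x^{1/2})$, and $2^{L(z)}$ belong to $\mathcal G$, and $2^{L(z)}e=2^z$.*
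2. *$P(gx)=gP(x)g^T$ and $(gx)^{-1}=g^{-T}x^{-1}$.*
3. *The extreme eigenvalues of $P(x)$ are $\lambda_{\min}(x)^2$ and $\lambda_{\max}(x)^2$. Those of $L(z)$ are $\lambda_{\min}(z)$ and $\lambda_{\max}(z)$.*
4. *Inversion has derivative $-P(x)^{-1}$ at $x$ and reverses the order on $\operatorname{int}K$.*

**Definition 2.1** The *ratio* $\rho(w,w')$ of $w,w'\in\operatorname{int}K$ is the least $R\ge1$ with $R^{-1}w\preceq w'\preceq Rw$.

Thus $\log\rho$ is the Thompson metric. The ratio is submultiplicative, and it is invariant under scalings and inversion. Since $gg^T=P(ge)$, Lemma 2.1 gives

$$\rho(ge,g'e)=\max\{\|g^{-1}g'\|,\ \|g'^{-1}g\|\}.\tag{2}$$

**Definition 2.2** A *geodesic* is a curve $\gamma(t)=f\,2^{tL(z)}e$ with $f\in\mathcal G$ and $z\in V$.

These are the affinely parametrized geodesics of the metric given by the Hessian of $-\log\det x$.

Given a diagonal matrix $M$ with diagonal entries $M_k$, we write

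$$X^{(\tau)}:=2^{-\tau M}X\,2^{\tau M}.$$

This multiplies the entry $X_{kl}$ by $2^{\tau(M_l-M_k)}$. We call $M_l-M_k$ the *rate* of that entry.

**Lemma 2.2** (Triangular group, Sect. VI.3 in [19]) *Let $z\in V$ and $M=L(z)$. There are an orthonormal basis of $V$ in which $M$ is diagonal and a connected Lie subgroup $\mathcal T\subset\mathcal G$, containing all $2^{\tau M}$, with the following properties.*

1. *$\mathcal T$ acts simply transitively on $\operatorname{int}K$.*
2. *Every $u\in\mathcal T$ is lower triangular with positive diagonal, and its nonzero entries have nonnegative rates.*

Explicitly, write $z=\sum z_ic_i$ with $z_1\ge\dots\ge z_r$, and order the Peirce spaces $V_{ij}$ lexicographically. The Lie algebra $\mathfrak t$ of $\mathcal T$ is spanned by the maps $L(c_i)$ and $L(p\circ c_i)+[L(p),L(c_i)]$, where $p\in V_{ij}$ and $i<j$. The latter have rate $(z_i-z_j)/2$. If $V$ is not simple, one takes the product over its simple ideals.

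By the second property,

$$\|u^{(\tau)}\|\le n\|u\|\qquad(u\in\mathcal T,\ \tau\le0).\tag{3}$$

Let $U(w)$ be the element of $\mathcal T$ with $U(w)e=w$. Then $U(uw)=uU(w)$ for $u\in\mathcal T$, and $U(w)$ is the Cholesky factor of $P(w)$. Differentiating $UU^T=P$ gives

$$DU(w)[p]=U(w)\,\Phi\big(2L(U(w)^{-1}p)\big),$$

where $\Phi(X)$ is the lower triangular matrix with $\Phi(X)+\Phi(X)^T=X$. On the convex set $\{w:\rho(w,e)\le R\}$ we have $\|U(w)^{\pm1}\|\le R$. Hence the first two derivatives of $U$ are bounded there by a polynomial in $n$ and $R$.

The next lemma shows that the past of a geodesic determines its future up to a bounded triangular factor.

**Lemma 2.3** *Let $\gamma$ be a geodesic, $M=L(z)$, and $\ell>0$. Suppose that $\rho(\gamma(\tau),2^{\tau M}e)\le R$ for $\tau=-\ell$ and $\tau=0$. Then this ratio is at most $nR$ on $[-\ell,0]$. Moreover, $u=U(\gamma(0))$ satisfies $\|u^{\pm1}\|\le R$ and*

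$$\rho\big(\gamma(\tau),u\,2^{\tau M}e\big)\le n^2R^2\qquad(|\tau|\le\ell).$$

*Proof* Write $\gamma(\tau)=f2^{\tau M'}e$. In orthonormal eigenbases of $M$ and $M'$, every entry of $2^{-\tau M}f2^{\tau M'}$ and of its inverse has monotone modulus. So (2) gives the first claim, and also $\|u^{\pm1}\|\le R$.

For $\tau\le0$, (2) and (3) give $\rho(u2^{\tau M}e,2^{\tau M}e)\le nR$. This proves the last claim on $[-\ell,0]$.

Let $0\le\tau\le\ell$. By Lemma 2.1, $\gamma(\tau)=P(\gamma(0))\gamma(-\tau)^{-1}=uu^T\gamma(-\tau)^{-1}$. Hence $\rho(\gamma(\tau),uu^T2^{\tau M}e)\le nR$. Since $2^{-\tau M}u^T2^{\tau M}=(u^{(-\tau)})^T$, we also have $\rho(uu^T2^{\tau M}e,u2^{\tau M}e)\le nR$. □

## 3 Primal–Dual Path-Following Interior-Point Algorithm for SO

### 3.1 The Central Path and Its Geodesic Complexity

We consider the pair

$$\min\{\langle c,x\rangle: Ax=b,\ x\in K\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\in K\},$$

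where $A$ has full row rank and both problems are strictly feasible. Put $\mathcal X=\{x:Ax=b\}$ and $\mathcal S=c+\operatorname{ran}A^T$. Differences of points of $\mathcal X$ are orthogonal to differences of points of $\mathcal S$. For each $\mu>0$ there is a unique strictly feasible pair $(x(\mu),s(\mu))$ with $s(\mu)=\mu x(\mu)^{-1}$ [3].

Given a strictly feasible starting pair $(x^0,s^0)$, we set

$$\mu_t:=4^{-t}\frac{\langle x^0,s^0\rangle}{r},\qquad w(t):=\frac{x(\mu_t)}{\sqrt{\mu_t}}.$$

Then $w(t)$ is the NT scaling point of the $\mu_t$-center, and $r\mu_\Lambda=\varepsilon$. We assume $\Lambda\ge2$. For $a=P(w(t))^{-1/2}w(t')$, orthogonality gives $\operatorname{tr}(a+a^{-1})=r(2^{t-t'}+2^{t'-t})$. Therefore

$$\rho(w(t),w(t'))\le 2r\,2^{|t-t'|}.\tag{4}$$

**Definition 3.1** Let $\Gamma\ge2$. The *geodesic complexity* $\mathrm{GC}_\Gamma$ is the least number of closed intervals with union $[0,\Lambda]$ such that, on each of them, $\rho(w(t),\gamma(t))\le\Gamma$ holds for some geodesic $\gamma$.

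The algorithm is given neither the intervals nor the geodesics.

### 3.2 The Search Directions

For $g\in\mathcal G$ and $\mu>0$, let $d\in V$ solve the linear system

$$x_+:=\sqrt\mu\,g(e+d)\in\mathcal X,\qquad s_+:=\sqrt\mu\,g^{-T}(e-d)\in\mathcal S,\tag{5}$$

and put $\delta(g,\mu):=\|d\|$. Let $\Pi_g$ be the orthogonal projector onto $\operatorname{ran}g^TA^T$. Take any $x\in\mathcal X$ and $s\in\mathcal S$, with scaled versions $\tilde x=g^{-1}x/\sqrt\mu$ and $\tilde s=g^Ts/\sqrt\mu$. The unique solution of (5) is $d=\Pi_g(\tilde x-e)-(I-\Pi_g)(\tilde s-e)$. Thus, for every $v\in V$,

$$\delta(g,\mu)\le\|v-e\|+\|\tilde x-v\|+\|\tilde s-v\|,\tag{6}$$

with equality if $\tilde x=\tilde s=v$.

The equality case occurs when $g=P(w)^{1/2}$ and $w$ is the NT scaling point of a strictly feasible pair $(x,s)$. Then $\delta(g,\mu)$ is the proximity measure $\delta(x,s;\mu)$ of [5], and (5) is the full NT step of [5], given there by $d_x+d_s=2(e-v)$.

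If $\delta(g,\mu)<1$, a *full step* replaces $g$ by

$$g_+:=g\,P\Big(\big((e+d)\circ(e-d)^{-1}\big)^{1/4}\Big).$$

The algorithm has one parameter $\Theta\ge N^8$, where $N:=2n+1$. We write $\theta:=1/\Theta$.

**Procedure Center$(g,t)$.** Put $\mu=\mu_t$, $\bar x=\Theta\sqrt\mu\,ge$, $\bar s=\Theta\sqrt\mu\,g^{-T}e$, and $\beta=1/(25r)$. For $0\le\nu\le1$, *problem $\nu$* has the data and barrier parameter

$$b_\nu=\nu A\bar x+(1-\nu)b,\qquad c_\nu=\nu\bar s+(1-\nu)c,\qquad \pi_\nu=(\nu\Theta^2+1-\nu)\mu.$$

Start with $\nu=1$. While $\nu>0$, take a full step for problem $\nu$, and then replace $\nu$ by $0$ if $\nu\Theta^2\le\beta$ and by $(1-\beta)\nu$ otherwise. Finally, take full steps for the original problem until $\delta\le\theta$, and return the current scaling. If $\delta>1/2$ occurs at any step, report failure.

### 3.3 The New Predictor Step

Prolonging the geodesic through two computed scaling points is not enough. The unknown factor $u$ of Lemma 2.3 produces an error that can grow exponentially with the step length. We find a substitute for $u$ by requiring that the scaled problem data change slowly along the prolonged geodesic.

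We encode the data as a subspace of the $N$-dimensional space $W=V\oplus V\oplus\mathbf R$:

$$\mathcal L(g,t):=\big\{(x,s,\zeta):\ \sqrt{\mu_t}\,Agx=\zeta b,\ \ \sqrt{\mu_t}\,g^{-T}s-\zeta c\in\operatorname{ran}A^T\big\}.$$

It contains $(a,a^{-1},1)$ for $a=g^{-1}w(t)$. Its elements with $\zeta=0$ satisfy $\langle x,s\rangle=0$. For $u\in\mathcal G$, $\xi\in\mathfrak t$, and $M=L(z)$, put

$$\hat u=\operatorname{diag}(u,u^{-T},1),\quad \hat\xi=\operatorname{diag}(\xi,-\xi^T,0),\quad \mathbf M=\operatorname{diag}(M-I,-M-I,0).$$

Then

$$\mathcal L(gu,t)=\hat u^{-1}\mathcal L(g,t),\qquad \mathcal L(g2^{\tau M},t+\tau)=2^{-\tau\mathbf M}\mathcal L(g,t).\tag{7}$$

For matrices on $W$, rates and the notation $X^{(\tau)}$ refer to $\mathbf M$. The hat operations commute with $X\mapsto X^{(\tau)}$.

**Procedure Predict$(g_a,g,t,\ell)$.** The input satisfies $\ell\ge\Theta^3$, $\delta(g_a,\mu_{t-\ell})\le1/2$, and $\delta(g,\mu_t)\le\theta$.

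1. Put $z=-\ell^{-1}\log_2(g^{-1}g_ae)$, $M=L(z)$, $\sigma=\theta\ell$, and $h=\theta^2\ell$. Use the basis and the group of Lemma 2.2 for this $z$.
2. Compute $g'=\mathrm{Center}(g2^{-\sigma M},t-\sigma)$. Put $a'=2^{\sigma M}g^{-1}g'e$ and $f_0=g\,U(a')^{-1}$.
3. Choose a coordinate subspace $W_0\subset W$ such that the projector $Q_0$ onto $\mathcal L(f_0,t)$ along $W_0$ exists and has entries of modulus at most $2$. Write $Q[\mathcal L']$ for the projector onto a subspace $\mathcal L'$ along $W_0$. Obtain $\bar Q$ from $Q_0$ by setting to zero all entries whose rates exceed $1/h$ in modulus.
4. For a matrix $Q$ on $W$ and $\xi\in\mathfrak t$, put $\mathcal A_Q\xi=(I-Q)\hat\xi Q$. Let $\mathcal A_Q^*$ be the Frobenius adjoint, with values in $\mathfrak t$. Starting at $v=0$, apply $\lceil\log_2(5h)\rceil$ Newton steps to the $n\times n$ system
$$F(v):=\mathcal A_{\bar Q}^*\Big(Q\big[\mathcal L(f_0U(e+v),t)\big]-\bar Q\Big)=0.\tag{8}$$
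5. Return $\mathrm{Center}(f_0U(e+v)2^{hM},\,t+h)$.

The procedure fails if a call of Center fails or a Newton step is undefined.

Step 3 is a strong rank-revealing selection in the sense of [20]. Choose rows of an orthonormal basis matrix of $\mathcal L(f_0,t)$ greedily, which gives a minor of modulus at least $N^{-N/2}$. Then pivot while some entry of the projector exceeds $2$ in modulus. Each pivot at least doubles the modulus of the minor, which never exceeds $1$. So $O(N\log N)$ pivots suffice.

### 3.4 The Generic Algorithm

The algorithm is shown in Fig. 1.

```
Input: an accuracy ε > 0; a parameter Θ ≥ N^8, θ = 1/Θ;
       a strictly feasible pair (x⁰,s⁰) with δ(x⁰,s⁰;μ_0) ≤ 1/2
       and NT scaling point w⁰.
begin
  t := 0;  g := P(w⁰)^{1/2};
  while t < Λ do                                    (one epoch)
  begin
    t_a := t;  g_a := g;
    while t < min{t_a + Θ³, Λ} do                   (short steps)
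        take a full step at μ_t;  t := t + 1/(5√r);
    if t < Λ, take full steps at μ_t until δ(g,μ_t) ≤ θ;
    while t < Λ and Predict(g_a, g, t, t − t_a) succeeds do
        g := its output;  t := t + θ²(t − t_a);
  end
  output the pair (x₊,s₊) of (5) for (g,μ_t)
end
```

**Fig. 1** Algorithm

An *iteration* is the solution of one system (5) or one Newton system for (8). Each iteration, with the work around it, takes a number of operations polynomial in $n$. We count exact real arithmetic, scalar roots, powers and logarithms, and spectral decompositions as operations.

The parameter can be removed. The *parameter-free version* interleaves copies of the algorithm with $\Theta=2^jN^8$, $j=0,1,\dots$. Copy $j$ performs one iteration in each turn whose number is congruent to $2^j$ modulo $2^{j+1}$. The first copy to finish supplies the output.

## 4 Analysis of the Algorithm

We begin with the full step. The first two lemmas are versions of estimates in [5] and [16].

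**Lemma 4.1** *Let $\delta=\delta(g,\mu)<1$. Then $(x_+,s_+)$ is strictly feasible, $\langle x_+,s_+\rangle\le r\mu$, and*

$$\frac{g_+^{-1}x_+}{\sqrt\mu}=\frac{g_+^Ts_+}{\sqrt\mu}=:v,\qquad \delta(g_+,\mu)=\|v-e\|\le\delta^2.$$

*If $\mu=\mu_t$ and $\delta\le1/2$, then $\delta(g_+,\mu_{t+1/(5\sqrt r)})\le1/2$.*

*Proof* We have $e\pm d\in\operatorname{int}K$ and $\langle x_+,s_+\rangle=\mu(r-\delta^2)$. Computing in a Jordan frame of $d$ shows that both scaled vectors equal $v=(e-d^2)^{1/2}$. Hence $\|v-e\|\le\|d^2\|\le\delta^2$.

The update of $t$ multiplies $v$ by $\chi=2^{1/(5\sqrt r)}\le1+1/(5\sqrt r)$. Then $\|\chi v-e\|\le\chi/4+(\chi-1)\sqrt r\le1/2$. □

**Lemma 4.2** *If $\delta=\delta(g,\mu_t)\le1/2$, then $\rho(ge,w(t))\le3$ and $\|g^{-1}w(t)-e\|\le4\delta$.*

*Proof* Put $a=g^{-1}w(t)$ and $\eta=\|a^{1/2}-a^{-1/2}\|$. Orthogonality gives $\langle a-e-d,\,a^{-1}-e+d\rangle=0$. Therefore

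$$\eta^2+\delta^2=\langle d,a-a^{-1}\rangle\le\delta\eta\sqrt{4+\eta^2}.$$

It follows that $\eta^2\le16\delta^2/3\le4/3$. Every eigenvalue $\lambda$ of $a$ satisfies $\lambda+1/\lambda-2\le4/3$, so it lies in $[1/3,3]$. Finally, $(\lambda-1)^2=\lambda(\lambda+1/\lambda-2)$ gives $\|a-e\|^2\le3\eta^2\le16\delta^2$. □

**Lemma 4.3** *Center$(g,t)$ takes $O(r\log\Theta)$ iterations. It succeeds if $\rho(ge,w(t))\le\Theta$.*

*Proof* The count follows from the update of $\nu$ and Lemma 4.1. The hypothesis gives $x(\mu)\preceq\bar x\preceq\Theta^2x(\mu)$, and likewise for $\bar s$. The points

$$x_\nu=\nu\bar x+(1-\nu)x(\mu),\qquad s_\nu=\nu\bar s+(1-\nu)s(\mu)$$

are feasible for problem $\nu$. Since $\langle\bar x,\bar s\rangle=r\Theta^2\mu$, they satisfy $\langle x_\nu,s_\nu\rangle\le2r\pi_\nu$.

For $\nu=1$ we have $\delta=0$. Suppose that $\delta\le1/2$ for problem $\nu$, and take the full step. Let tildes denote scaling by $g_+$ and $\pi_\nu$. Orthogonality gives $\langle x_\nu,s_+\rangle+\langle x_+,s_\nu\rangle\le3r\pi_\nu$. As $v\succeq\frac34e$, this implies $\operatorname{tr}\tilde x_\nu+\operatorname{tr}\tilde s_\nu\le4r$.

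Let $\nu'$ be the next value of $\nu$. In both cases of the update,

$$0\preceq x_\nu-x_{\nu'}\preceq\beta x_\nu,\qquad 0\preceq s_\nu-s_{\nu'}\preceq\beta s_\nu,\qquad \pi_{\nu'}\ge(1-\beta)\pi_\nu.$$

Subtracting these two differences from $x_+$ and $s_+$ gives points in the affine spaces of problem $\nu'$. The norms of the scaled differences sum to at most $4r\beta$, because $\|p\|\le\operatorname{tr}p$ on $K$. Also $(\pi_\nu/\pi_{\nu'})^{1/2}\le1+\beta$. By (6), the proximity for problem $\nu'$ is at most

$$(1+\beta)\big(\tfrac14+4r\beta\big)+\beta\sqrt r<\tfrac12.\qquad\square$$

We next cut each geodesic segment into polynomially many pieces on which the data are well behaved. The monotone quantity in the proof is familiar from the double-bracket flow of Brockett [21].

**Lemma 4.4** *Let $B$ be a symmetric operator on $W$ and $\mathcal L'\subset W$ a subspace. Every compact interval is a union of at most $13N^7$ closed intervals with the following property. For each of them there is a projector $Q$ with range $\mathcal L'$ such that $\|2^{tB}Q2^{-tB}\|\le2N$ throughout that interval.*

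*Proof* Use an orthonormal basis with $B=\operatorname{diag}(B_1,\dots,B_N)$ and $B_1\le\dots\le B_N$. Let $\Pi(t)$ be the orthogonal projector onto $2^{tB}\mathcal L'$. Put $\psi(t)=\sum_kk\,\Pi_{kk}(t)\in[0,N^2]$. From $\dot\Pi=\ln2\,\big((I-\Pi)B\Pi+\Pi B(I-\Pi)\big)$ we get

$$\dot\psi=\ln 2\sum_{k,l}\Pi_{kl}^2(k-l)(B_k-B_l)\ge0.\tag{9}$$

At the left end of an interval, choose a minor of largest modulus in a basis matrix of $2^{tB}\mathcal L'$. Let $Q(t)$ be the projector onto $2^{tB}\mathcal L'$ along the remaining coordinates. Then $Q(t)=2^{tB}Q(0)2^{-tB}$. By Cramer's rule, its entries have modulus at most $1$ at the left end. End the interval when some $|Q_{kl}(t)|$ reaches $2$, and begin a new one.

For this entry, $\lambda:=B_k-B_l>0$. The interval has length at least $1/\lambda$, and $|Q_{kl}(t)|\ge1$ on its final part of length $1/\lambda$. Choose $j$ with $l\le j<k$ and $B_{j+1}-B_j\ge\lambda/N$. Let $E$ be the orthogonal projector onto the coordinates with index above $j$. The matrix

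$$(I-Q(t))EQ(t)=(I-Q(t))\,(I-\Pi)E\Pi\,Q(t)$$

has $(k,l)$ entry $Q_{kl}(t)$. Hence, on the final part,

$$\sum_{k'>j\ge l'}\Pi_{k'l'}^2=\|(I-\Pi)E\Pi\|_F^2\ge(2N)^{-4}.$$

By (9), $\dot\psi\ge\lambda\ln2/(8N^5)$ there. So $\psi$ gains at least $1/(12N^5)$ on every interval but the last. □

Fix $\Gamma\ge2$. For each geodesic $f'2^{tM'}e$ in Definition 3.1, apply Lemma 4.4 to its interval, with $B=-\mathbf M'$ and $\mathcal L'=\mathcal L(f',0)$. This covers $[0,\Lambda]$ by at most $13N^7\,\mathrm{GC}_\Gamma$ intervals, which we call *cells*.

**Remark 4.1** In Lemmas 4.5–4.8, $C$ denotes a number $(2n\Gamma)^{\kappa'}$ whose exponent $\kappa'$ is absolute and may change between occurrences. In particular, $C$ does not depend on $\Theta$, $\ell$, or the data. We write $X\approx Y$ for $\|X-Y\|\le C\theta$. We assume that

$$\Theta\ge(2n\Gamma)^{\kappa_0}.\tag{10}$$

The absolute constant $\kappa_0$ is chosen last, so that the finitely many requirements that some $C\theta$ be small are met.

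**Lemma 4.5** *Let $[t-\ell,t+\ell]$ lie in a cell. Let $f\in\mathcal G$ and $M=L(z)$ satisfy $\rho(f2^{\tau M}e,w(t+\tau))\le C$ for $|\tau|\le\ell$. Then for $|\tau|\le\theta\ell$ there is $E_\tau\approx I$ with*

$$2^{-\tau\mathbf M}\mathcal L(f,t)=E_\tau\,\mathcal L(f,t).$$

*Proof* Let $f'2^{tM'}e$ and $Q$ be the geodesic and the projector of the cell. Put $u_\tau=(f2^{\tau M})^{-1}f'2^{(t+\tau)M'}$. By (2), $\|\hat u_\tau^{\pm1}\|\le C$ for $|\tau|\le\ell$. Hence the projectors

$$R_\tau:=\hat u_\tau\,2^{-(t+\tau)\mathbf M'}Q\,2^{(t+\tau)\mathbf M'}\hat u_\tau^{-1}$$

have norm at most $C$. By (7), $R_0$ has range $\mathcal L(f,t)$, and $R_\tau=R_0^{(\tau)}$.

An entry $\eta$ of $R_0$ with rate $\lambda$ therefore satisfies $|\eta|2^{\ell|\lambda|}\le C$. By convexity, for $|\tau|\le\theta\ell$,

$$|\eta|\,|2^{\tau\lambda}-1|\le\theta|\eta|\big(2^{\ell|\lambda|}-1\big)\le C\theta.$$

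So $E_\tau:=I+R_\tau-R_0\approx I$. This matrix is invertible and maps $\operatorname{ran}R_0$ onto $\operatorname{ran}R_\tau$. □

The next lemma expresses the stability of the center under changes of the data.

**Lemma 4.6** *Let $\rho(fe,w(t))\le C$, and let $H$ be symmetric with eigenvalues in $[1/C,C]$. Then, for all $p\in V$,*

$$\|p\|\le C\operatorname{dist}\big((p,-Hp,0),\ \mathcal L(f,t)\big).$$

*Proof* Let $\Delta$ be the distance. The subspace contains $(a,a^{-1},1)$ with $a=f^{-1}w(t)$, a vector of norm at most $C$. Subtract a multiple of it from the nearest point so that the last coordinate vanishes. This gives an element $(p+p_1,-Hp+p_2,0)$ with $\|p_1\|,\|p_2\|\le C\Delta$. Its first two components are orthogonal. Hence $\langle p,Hp\rangle\le C\Delta\|p\|+C\Delta^2$, and the claim follows. □

We now analyze the predictor. Its second step gives a scaling close to one from which the geodesic could be prolonged.

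**Lemma 4.7** *Suppose that $[t-\ell,t+\ell]$ lies in a cell. Then Step 2 of Predict succeeds, and there is $f_1\in g\mathcal T$ with*

$$f_1^{-1}f_0\approx I,\qquad \rho\big(f_1 2^{\tau M}e,\ w(t+\tau)\big)\le C\quad(|\tau|\le\sigma).$$

*Proof* The geodesic $g2^{\tau M}e$ passes through $g_ae$ at $\tau=-\ell$ and through $ge$ at $\tau=0$. Let $\gamma$ be the geodesic of the cell. By Lemma 4.2, we can apply Lemma 2.3 to $g^{-1}\gamma(t+\tau)$ with $R=3\Gamma$. Its first claim gives $\rho(g2^{-\sigma M}e,w(t-\sigma))\le C$. So Step 2 succeeds by Lemma 4.3, and $\rho(a',e)\le C$. Its second claim gives $u\in\mathcal T$ with $\|u^{\pm1}\|\le C$ such that

$$a(\tau):=(gu2^{\tau M})^{-1}w(t+\tau)\quad\text{satisfies}\quad\rho(a(\tau),e)\le C\quad(|\tau|\le\ell).$$

Put $\omega(\tau)=(a(\tau),a(\tau)^{-1},1)\in\mathcal L(gu2^{\tau M},t+\tau)$. By Lemma 4.5, $\omega(0)$ is within $C\theta$ of $\mathcal L(gu2^{-\sigma M},t-\sigma)$. The same is then true of

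$$\omega(0)-\omega(-\sigma)=(p,-Hp,0),\qquad p=a(0)-a(-\sigma),$$

where $H$ is the average of $P(\cdot)^{-1}$ over the segment from $a(-\sigma)$ to $a(0)$. Lemma 4.6 yields $a(-\sigma)\approx a(0)$.

Both $g$ and $g'$ have proximity at most $\theta$. By Lemma 4.2,

$$e\approx u\,a(0),\qquad a'\approx u^{(-\sigma)}a(-\sigma).$$

Using (3), we get $a'\approx u^{(-\sigma)}u^{-1}e$, and hence $U(a')\approx u^{(-\sigma)}u^{-1}$. Define $f_1=gu\,(u^{-1})^{(-\sigma)}$. Then $f_1^{-1}f_0\approx I$. Moreover,

$$f_1 2^{\tau M}=gu2^{\tau M}\,(u^{-1})^{(\tau-\sigma)}.$$

For $\tau\le\sigma$, the last factor and its inverse have norm at most $C$ by (3). □

Prolongation over the length $h$ could still magnify the error $f_1^{-1}f_0-I$ exponentially. The following lemma, which is the key one, shows that solving (8) prevents this.

**Lemma 4.8** *If $[t-\ell,t+\ell]$ lies in a cell, then Predict succeeds.*

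*Proof* We use one expansion repeatedly. If $Q$ is a projector with kernel $W_0$ and $\|Q\|^2\|X\|\le1/2$, then

$$Q[(I+X)\operatorname{ran}Q]=(I+X)Q(I+QXQ)^{-1}=Q+(I-Q)XQ+O(\|Q\|^5\|X\|^2).\tag{11}$$

*The truncated projector.* Put $Q_1=Q[\mathcal L(f_1,t)]$. As $W_0$ is invariant under $\mathbf M$, the projector onto $2^{-\tau\mathbf M}\mathcal L(f_1,t)$ along $W_0$ is $Q_1^{(\tau)}$. Apply Lemma 4.5 to $f_1$, with $\sigma$ in place of $\ell$. Together with Lemma 4.7 and (11), it shows that $Q_1$ exists and that $Q_1^{(\tau)}\approx Q_0$ for $|\tau|\le h$.

Consider an entry $\eta$ of $Q_1$ with rate $\lambda$, and let $|\tau|\le h$.

- If $|\lambda|\le1/h$, then $\eta$ is within $C\theta$ of the corresponding entry of $\bar Q$, and $2^{\tau\lambda}\le2$.
- If $|\lambda|>1/h$, the entry of $\bar Q$ is zero, and $|\eta|2^{h|\lambda|}\le2|\eta|(2^{h|\lambda|}-1)\le C\theta$.

Consequently,

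$$\bar Q^{(\tau)}\approx Q_1^{(\tau)}\approx Q_0\qquad(|\tau|\le h).\tag{12}$$

*Injectivity.* Let $a=f_0^{-1}w(t)$ and $\omega=(a,a^{-1},1)$, so that $\rho(a,e)\le C$ and $Q_0\omega=\omega$. Let $\xi\in\mathfrak t$. Differentiating the identities $(ua)^{-1}=u^{-T}a^{-1}$ and $U(ua)=uU(a)$ at $u=I$ gives

$$\hat\xi\omega=(\xi a,-P(a)^{-1}\xi a,0),\qquad \xi\,U(a)=DU(a)[\xi a].$$

The distance from $\hat\xi\omega$ to $\mathcal L(f_0,t)$ is at most $\|(I-Q_0)\hat\xi\omega\|$. So Lemma 4.6 gives

$$\|\xi\|\le C\|\xi a\|\le C\|\mathcal A_{Q_0}\xi\|.\tag{13}$$

*Convergence of Newton's method.* By (12), $F(0)\approx0$. By (7) and (11),

$$F'(0)=-\mathcal A_{\bar Q}^*\,\mathcal A_{Q_0}\,DU(e).$$

The inverse of $DU(e)$ is $\xi\mapsto\xi e$. Hence (12) and (13) give $\|F'(0)^{-1}\|\le C$. The closed formula in (11) and the bounds on $U$ give $\|F''\|\le C$ on a ball of radius $1/C$.

Thus the product $\|F'(0)^{-1}\|^2\,\|F(0)\|\sup\|F''\|$ is at most $C\theta$, and the Newton–Kantorovich theorem [22] applies. The iterates $v_k$ are defined and converge to a zero $v^\circ\approx0$, with $\|v_k-v^\circ\|\le2^{-2^k}$.

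*The exact solution can be prolonged.* Write $f_0U(e+v^\circ)=f_1u$. Then $u\in\mathcal T$ and $u\approx I$. With $Y=Q[\mathcal L(f_1u,t)]-\bar Q$, equation (8) states that $\langle\mathcal A_{\bar Q}\xi,Y\rangle_F=0$ for all $\xi\in\mathfrak t$. We have

$$\langle X,Y\rangle_F=\langle X^{(-\tau)},Y^{(\tau)}\rangle_F,\qquad (\mathcal A_{\bar Q}\xi)^{(-\tau)}=\mathcal A_{\bar Q^{(-\tau)}}\xi^{(-\tau)},$$

and $\xi\mapsto\xi^{(-\tau)}$ is a bijection of $\mathfrak t$. Hence, for every $\tau$,

$$\big\langle\mathcal A_{\bar Q^{(-\tau)}}\xi,\ Y^{(\tau)}\big\rangle_F=0\qquad(\xi\in\mathfrak t).\tag{14}$$

Let $0\le\tau\le h$ and $y=y(\tau)=\|u^{(\tau)}-I\|$. Suppose that $y\le1/C$. Put $\xi=DU(e)[u^{(\tau)}e-e]\in\mathfrak t$. Since $u^{(\tau)}=U(u^{(\tau)}e)$, we have $u^{(\tau)}=I+\xi+O(Cy^2)$. By (7), (11), and (12),

$$Y^{(\tau)}=Q_1^{(\tau)}-\bar Q^{(\tau)}-\mathcal A_{Q_1^{(\tau)}}\xi+O(Cy^2)=-\mathcal A_{Q_0}\xi+O\big(C(\theta+y^2)\big).$$

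Substitute this $\xi$ in (14) and use $\bar Q^{(-\tau)}\approx Q_0$. We obtain $\|\mathcal A_{Q_0}\xi\|_F^2\le C\|\xi\|(\theta+y^2)$. By (13), there is a number $C_1$ of the same form as $C$ such that

$$y(\tau)\le\frac1{2C_1}\quad\Longrightarrow\quad y(\tau)\le C_1\big(\theta+y(\tau)^2\big)\quad\Longrightarrow\quad y(\tau)\le2C_1\theta.$$

By (10), both $y(0)$ and $2C_1\theta$ are less than $1/(2C_1)$. Since $y$ is continuous, $y(h)\le2C_1\theta$. As $f_1u2^{hM}=f_1 2^{hM}u^{(h)}$, Lemma 4.7 gives

$$\rho\big(f_0U(e+v^\circ)2^{hM}e,\ w(t+h)\big)\le C.\tag{15}$$

*The computed solution.* By (4) and Lemma 4.2, the eigenvalues of $z$ have modulus at most $1+\ell^{-1}\log_2(18r)\le2$. So all rates on $V$ have modulus at most $4$. The last Newton iterate $v$ satisfies $\|v-v^\circ\|\le2^{-5h}$. Since $h\ge\Theta$,

$$\Big\|\big(U(e+v^\circ)^{-1}U(e+v)\big)^{(h)}-I\Big\|\le C2^{-h}\le\tfrac12.$$

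Thus (15) also holds with $v$ in place of $v^\circ$. Step 5 succeeds by Lemma 4.3. □

It remains to count iterations.

**Lemma 4.9** *For every $\Theta\ge N^8$, the algorithm in Fig. 1 returns a strictly feasible pair with gap at most $\varepsilon$ after $O(\sqrt r\,\Lambda)$ iterations. If (10) holds, the number of iterations is also $O(\mathrm{GC}_\Gamma\,\Theta^4\log^3\Lambda)$.*

*Proof* Short steps and successful calls of Predict preserve $\delta(g,\mu_t)\le1/2$. Lemma 4.1 therefore gives the claim about the output.

A call of Predict takes $O(r\log\Theta+\log h)$ iterations. This is $O(h)$, because $h\ge\Theta\ge r^2$. A successful call advances $t$ by $h$. The only failed call of an epoch has $h\le t-t_a$. The $O(\log\log\Theta)$ centering steps of an epoch follow an advance of at least $\Theta^3$. So the cost per unit advance of $t$ is $O(\sqrt r)$. The final value of $t$ is at most $2\Lambda$, which proves the first bound.

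Now assume (10). Every epoch starts at a time $t_a\in[t',t'')$ for some cell $[t',t'']$. By Lemma 4.8, Predict succeeds as long as $2t-t_a\le t''$. The epoch therefore ends at a time $t>(t_a+t'')/2$. It reaches $t''$ if $t''-t_a\le1$. Hence $O(\log\Lambda)$ epochs start in each cell.

Each successful call multiplies $t-t_a$ by $1+\theta^2$. So an epoch makes $O(\Theta^2\log\Lambda)$ calls, and its number of iterations is

$$O\big(\sqrt r\,\Theta^3+\Theta^2\log\Lambda\,(r\log\Theta+\log\Lambda)\big)=O\big(\sqrt r\,\Theta^3\log^2\Lambda\big).$$

There are at most $13N^7\mathrm{GC}_\Gamma$ cells, and $N^7\sqrt r\le\Theta$. This proves the second bound. □

**Theorem 4.1** *There is an absolute constant $\kappa$ with the following property. Let $(x^0,s^0)$ be strictly feasible with $\delta(x^0,s^0;\mu_0)\le1/2$, and let $\Lambda=\log_4(\langle x^0,s^0\rangle/\varepsilon)\ge2$. In exact real arithmetic, the parameter-free version of the algorithm returns a strictly feasible pair $(x,s)$ with $\langle x,s\rangle\le\varepsilon$ after*

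$$O\Big(\min\Big\{\sqrt r\,\Lambda,\ \inf_{\Gamma\ge2}\mathrm{GC}_\Gamma\,(2n\Gamma)^{\kappa}\log^3\Lambda\Big\}\Big)$$

*iterations.*

*Proof* For every $j$, the total count is at most $2^{j+1}$ times the count of copy $j$. Apply the first bound of Lemma 4.9 to $j=0$. For a given $\Gamma$, apply the second bound to the least $j$ for which $\Theta=2^jN^8$ satisfies (10). □

To compare this bound with other ways of following the path, let $0<\alpha\le1$. The *wide neighborhood* $\mathcal N(\alpha)$ consists of the strictly feasible pairs with $x\succeq\alpha\mu s^{-1}$, where $\mu=\langle x,s\rangle/r$. For such a pair, orthogonality gives $\langle x,x(\mu)^{-1}\rangle+\langle s,s(\mu)^{-1}\rangle=2r$. Hence $x\preceq2r\,x(\mu)$ and $s\preceq2r\,s(\mu)$, and so

$$\rho(x,x(\mu))\le2r/\alpha.\tag{16}$$

Recall also that $\mu$ is an affine function on $\mathcal X\times\mathcal S$.

**Corollary 4.1** *Suppose that a polygon in $\mathcal N(\alpha)$ with $S$ segments leads from gap $\langle x^0,s^0\rangle$ to gap $\varepsilon$. Then $\mathrm{GC}_{4r/\alpha}\le(r+3)S$. Under the assumptions of Theorem 4.1, the algorithm therefore takes at most $S\cdot\mathrm{poly}(n/\alpha)\log^3\Lambda$ iterations.*

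*Proof* Consider a segment with primal end points $x',x''$ and normalized gaps $\mu'>\mu''$. By (4), a constant geodesic serves on each of its parts $\mu\ge\mu'/2$ and $\mu\le2\mu''$.

Put $f=P(x')^{1/2}$, and let $f^{-1}x''=\sum\lambda_ic_i$ be the spectral decomposition. For $2\mu''\le\mu\le\mu'/2$, the primal point of the segment has ratio at most $2$ to

$$f\sum_i\max\{\mu/\mu',\lambda_i\}\,c_i.$$

Set $\mu=\mu_t$ and divide this curve by $\sqrt{\mu_t}$. The result consists of at most $r+1$ geodesic pieces. By (16), its ratio to $w(t)$ is at most $4r/\alpha$. □

There is no comparable inequality in the other direction, even if polynomial arcs of high degree are allowed. Our example uses the well-known repeated-squaring constraints of Khachiyan.

**Proposition 4.1** *For every $k\ge1$ there is a primal and dual strictly feasible SOCO problem with $n=3k+1$ and $r=2k+1$ that has the following properties for every $\Lambda\ge2$.*

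1. *$\mathrm{GC}_4=1$.*
2. *Let $1\le q\le2^{k-1}$. Suppose that a curve in $\mathcal N(\alpha)$ consists of polynomial arcs of degree at most $q$ and reduces the gap by the factor $4^\Lambda$. Then it has $\Omega\big(\Lambda/(q^2+q\log(2r/\alpha))\big)$ arcs.*

*Proof* Minimize $p_k$ subject to

$$p_0\ge0,\qquad X_i=\begin{pmatrix}1&p_{i-1}\\p_{i-1}&p_i\end{pmatrix}\succeq0\qquad(i=1,\dots,k).$$

Each matrix constraint is a three-dimensional Lorentz cone constraint. Put $\beta_i=2-2^{-i}$, so that $\beta_{i+1}=1+\beta_i/2$. The values

$$p_k=\beta_k\mu,\qquad p_{i-1}=\sqrt{(1-1/\beta_i)\,p_i}$$

make the gradient of $p_k/\mu-\ln p_0-\sum\ln(p_i-p_{i-1}^2)$ vanish. Hence the dual is strictly feasible, and these values describe the central path. On it, $p_i$ is a constant multiple of $\mu^{2^{i-k}}$.

Relative to $\operatorname{diag}(1,p_i)$, the eigenvalues of $X_i$ are $1\pm\sqrt{1-1/\beta_i}\in[1/4,4]$. After division by $\sqrt{\mu_t}$, the curve with blocks $p_0$ and $\operatorname{diag}(1,p_i)$ is a geodesic. This proves the first claim.

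For the second claim, let $J=2^j$ be the least power of two with $J\ge2q$. Then $j\le k$. Along one arc, $\mu(\tau)$ is a polynomial of degree at most $q$. So is a constant multiple $p(\tau)$ of $p_{k-j}(\tau)$, which by (16) can be chosen to satisfy

$$|\log\mu-J\log p|\le J\log(2r/\alpha).$$

Restrict and affinely reparametrize the arc so that $\mu(0)$ is the minimum of $\mu$ and $\mu(1)$ is its maximum.

For a polynomial $\phi=\sum\phi_l\tau^l$ of degree at most $q$, put $|\phi|_\eta=\max_l|\phi_l|\eta^l$. Lagrange interpolation at $q+1$ equidistant points shows that $|\phi|_\eta$ and $\max_{[0,\eta]}|\phi|$ agree within a factor $2^{O(q)}$. With $B=q+\log(2r/\alpha)$, we get

$$\log|\mu|_\eta=J\log|p|_\eta+O(JB)\qquad(0\le\eta\le1).\tag{17}$$

Let $\eta\in(0,1]$ be maximal with $|p|_\eta=p(0)$. Then $|p|_1\ge p(0)/\eta$, whereas $|\mu|_1\le\eta^{-q}|\mu|_\eta$. By (17), $(J-q)\log(1/\eta)=O(JB)$, so $\log(1/\eta)=O(B)$. Using (17) again,

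$$\log\mu(1)\le q\log(1/\eta)+J\log p(0)+O(JB)\le\log\mu(0)+O(qB).$$

Thus one arc lowers $\log\mu$ by at most $O(qB)$. □

Take $\Lambda=2^k$ in this family. From a well-centered start, Theorem 4.1 gives a number of iterations polynomial in $k$, whereas the bound of [5] is exponential. If $1/\alpha$ is polynomial in $k$, every method that moves along polynomial arcs in $\mathcal N(\alpha)$ needs exponentially many arcs or arcs of exponential degree.

## 5 Conclusions and Remarks

We have strengthened the iteration bound of [5] under the same assumptions on the problem and the starting point. The new algorithm keeps the bound $O(\sqrt r\,\Lambda)$. In addition, each stretch of the central path that stays within ratio $\Gamma$ of a geodesic costs only $\mathrm{poly}(n,\Gamma)\log^3\Lambda$ iterations, whatever its length and its exponents.

The new bound depends on the instance, and it counts iterations in exact arithmetic rather than bit operations. The exponent $\kappa$ given by our proof is large, and we have not tried to reduce it. For LO, the bound of [13] in terms of straight-line complexity is sharper than Corollary 4.1.

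It would be interesting to know whether the polynomial dependence on $\Gamma$ can be replaced by one on $\log\Gamma$, and whether $\log^3\Lambda$ can be reduced to $\log\Lambda$. Homogeneous cones also have a simply transitive triangular group, so an extension of the predictor to them is a natural question.
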